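# From Mixability to Exp-concavity by Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast rates in sequential prediction are usually derived from one of two properties of the loss. *Mixability* gives the better constants, while *exp-concavity* gives access to convex optimization. Van Erven showed that a change of parameters can sometimes close the gap between them, which is a factor of 4 for the squared loss. For logistic regression with $d$ weights of norm at most $B$, the gap is a factor of $e^B$.

I study what it costs to close such gaps if we may add parameters and bound the loss from above at the added points. Consider any mixable loss and any compact model whose losses are continuous and bounded, with affine differences between outcomes. Then finitely many moments of the weights give every exp-concavity constant below the mixability constant, regardless of the number of outcomes. For logistic regression, the least number of parameters that gives $\alpha$-exp-concavity is exactly $d$ for $\alpha\le e^{-B}$, exactly $d(d+3)/2$ for $e^{-B}<\alpha\le 1/(2B+4)$, and infinite for $\alpha=1$. For $d\ge5$ and $e^{-B}<\alpha\le2^{-10}$, its logarithm is of order $\ln d+d\ln(1+\alpha B/d)$.

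## 1 Mixability, Exp-concavity and Lifts

We see side information $x$, choose a prediction $a\in\mathcal A$, and suffer loss $\ell(y,a)$ on the outcome $y\in\mathcal Y$. We compete with a *model* of predictors $a_w(x)$, indexed by $w\in\mathcal W\subset\mathbb R^d$, whose losses are $\ell_w(x,y)=\ell(y,a_w(x))$.

The main example is *logistic regression*. There $\mathcal Y=\{-1,+1\}$, a prediction is the probability of $+1$, and $\ell$ is the log loss. The model is $a_w(x)=\sigma(\langle w,x\rangle)$ with $\sigma(z)=1/(1+e^{-z})$, where $w$ and $x$ range over the Euclidean balls $\|w\|\le B$ and $\|x\|\le1$.

**Mixability** The loss is *$\eta$-mixable* on the model [1] if, for every $x$ and every distribution $\pi$ on $\mathcal W$, some $a\in\mathcal A$ satisfies

$$e^{-\eta\ell(y,a)}\ge\int e^{-\eta\ell_w(x,y)}\,\pi(\mathrm dw)\qquad\text{for all }y\in\mathcal Y.\tag{1}$$

**Exp-concavity** The loss is *$\alpha$-exp-concave* if $\mathcal W$ is convex and every function $w\mapsto e^{-\alpha\ell_w(x,y)}$ is concave. Logistic regression is $1$-mixable, but only $e^{-B}$-exp-concave.

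**Lifts** An *$\alpha$-exp-concave lift with $m$ parameters* consists of a convex set $\mathcal K\subseteq\mathbb R^m$, a map $\iota\colon\mathcal W\to\mathcal K$, and, for each $b\in\mathcal K$, a predictor $\hat a_b$ and a surrogate loss $L_b$. For all $x$ and $y$ they must satisfy:

- (L1) $b\mapsto e^{-\alpha L_b(x,y)}$ is concave;
- (L2) $\ell(y,\hat a_b(x))\le L_b(x,y)$ for all $b\in\mathcal K$;
- (L3) $L_{\iota(w)}(x,y)\le\ell_w(x,y)$ for all $w\in\mathcal W$.

No regularity is required of $\iota$. By (L2) and (L3), every bound on regret or excess risk for $L$ on $\mathcal K$ carries over to the original problem. For bounded $\mathcal K$, exponential weights thus give regret $O(\frac m\alpha\ln T)$ over $T$ rounds [2]. A lift also gives (1) with $\eta=\alpha$ for every finitely supported $\pi$, by taking $b=\mathbb E_\pi\iota(w)$.

Van Erven [3] asked when a mixable loss can be reparameterized to be exp-concave with the same constant. A reparameterization is a lift with equality in (L2) and (L3). He constructed one under a boundary condition that ties the dimension of $\mathcal A$ to the number of outcomes. Kamalaruban, Williamson and Zhang [4] treated binary proper losses and gave an approximation for more outcomes. These constructions concern a single prediction. Applying them separately for each $x$ takes separate parameters for each $x$, so they do not give a finite-dimensional regression problem.

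For logistic regression the gap matters. A learner that commits to some $w$ before seeing $x$ cannot have regret $\mathrm{poly}(B)\ln T$ [5], whereas mixability gives $O(d\ln(BT))$ [6, 7, 8]. The results closest to mine are the algorithms of [9, 10, 11], whose regret is nearly linear in $B$. They build quadratic lower bounds on the loss as they run. Their curvature inequality reappears in Section 4, where it yields a single exp-concave loss that does not depend on the algorithm or the data.

## 2 Relations

The first result is that moments of $w$ turn mixability into exp-concavity, on any outcome space.

**Theorem 1.** *Suppose the loss is $\eta$-mixable on a model that satisfies Conditions 1 and 2 below.*

*(a) The map $\iota(w)=(w,ww^\top)$ gives an $\alpha$-exp-concave lift with $d(d+3)/2$ parameters and*
$$\alpha=\frac1{2M+4/\eta}.$$

*(b) For every $0<\alpha<\eta$, the monomials in $w$ of degree at most $k$ give an $\alpha$-exp-concave lift, where $k$ depends only on $\alpha/\eta$ and $\eta M$.*

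The conditions are these:

1. The set $\mathcal W$ is compact, and each $w\mapsto\ell_w(x,y)$ is real-valued and continuous, with $|\ell_w(x,y)-\ell_{w'}(x,y)|\le M$ for all $w,w'$.
2. For all $x,y,y'$, the difference $\ell_w(x,y)-\ell_w(x,y')$ is affine in $w$.

Logistic regression satisfies them with $M=B$, so second moments improve its constant from $e^{-B}$ to $1/(2B+4)$. The second result says how well any lift can do.

**Theorem 2.** *Let $m(\alpha)$ be the least number of parameters of an $\alpha$-exp-concave lift of logistic regression, for $\alpha,B>0$.*

*(a) If $\alpha\le e^{-B}$, then $m(\alpha)=d$. If $\alpha>e^{-B}$, then $m(\alpha)\ge d(d+3)/2$, with equality when $\alpha\le1/(2B+4)$.*

*(b) If $d\ge5$ and $e^{-B}<\alpha\le2^{-10}$, then, with absolute implied constants,*
$$\ln m(\alpha)=\Theta\Big(\ln d+d\ln\Big(1+\frac{\alpha B}d\Big)\Big).$$

*(c) The number $m(\alpha)$ is finite if and only if $\alpha<1$.*

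So any improvement on $e^{-B}$ needs as many parameters as there are first and second moments, and these moments already reach order $1/B$. From there the cost grows exponentially in $\alpha B$, until $\alpha B$ is of order $d$. The exponential lower bound holds even if (L3) may fail by $1/4$ in every round; see (7).

## 3 The Technical Conditions

**Boundedness** Condition 1 limits how much two members of the model can differ on the same outcome. It does not restrict the other predictions in $\mathcal A$, and it asks for neither convexity nor smoothness.

**Condition 2** This says that the model is linear apart from a normalizing term that does not depend on $y$. It holds for least squares with scalar or vector outcomes, and for generalized linear models with the canonical link. In particular, it covers the log loss for models with probabilities proportional to $\exp\langle w,\phi(x,y)\rangle$, such as multiclass logistic regression and conditional random fields. If all scores $\langle w,\phi(x,y)\rangle$ lie in $[-B,B]$, then Theorem 1(a) gives $\alpha=1/(8B+4)$ for any number of classes.

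The condition is analogous to the affine dimension that Ramaswamy and Agarwal [12] use to construct convex surrogates. An example in Section 5 shows that it cannot simply be dropped.

## 4 Construction of the Lift and Proof

After multiplying the loss by $\eta$, we may assume that $\eta=1$ and $\alpha<1$. For fixed $x$, I use the set of mixtures from [3]:

$$\mathcal B=\Big\{g\ \Big|\ g(y)=\int e^{-\ell_w(x,y)}\rho(\mathrm dw)\text{ for some distribution }\rho\text{ on }\mathcal W\Big\}.$$

The excess loss of $w$ over $g\in\mathcal B$ is $X_w(y)=\ell_w(x,y)+\ln g(y)$. Condition 1 gives $|X_w(y)|\le M$. For a finitely supported distribution $P$ on $\mathcal Y$, call the pair $(P,g)$ *central* if

$$\mathbb E_P\,e^{-X_w(Y)}\le1\qquad\text{for all }w\in\mathcal W.\tag{2}$$

This is the central condition, whose relations to mixability and to second-moment bounds are developed in [13].

**Lemma 3.** *Let $V$ be an $(m+1)$-dimensional space of functions on $\mathcal W$ that contains the constants. Suppose that for every $x$ and every central pair $(P,g)$ there are $Q_y\in V$, for $y$ in the support of $P$, with*

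$$Q_y(w)\ge e^{-\alpha X_w(y)}\quad\text{and}\quad\mathbb E_P\,Q_Y(w)\le1\qquad\text{for all }w.\tag{3}$$

*Then there is an $\alpha$-exp-concave lift with $m$ parameters.*

*Proof.* Let $1,\iota_1,\dots,\iota_m$ be a basis of $V$, and let $\mathcal K$ be the convex hull of $\iota(\mathcal W)$. Fix $x$ and define $L$ by

$$e^{-\alpha L_b(x,y)}=G_b(y)=\sup\big\{\mathbb E_\pi e^{-\alpha\ell_w(x,y)}\ \big|\ \pi\text{ finitely supported},\ \mathbb E_\pi\iota(w)=b\big\}.$$

Mixing two distributions gives (L1), and point masses give (L3). For (L2), fix $b$. By mixability, it is enough to find $g\in\mathcal B$ with $g(y)^\alpha\ge G_b(y)$ for all $y$.

Each of these inequalities defines a closed subset of the weakly compact set of distributions $\rho$. So it is enough to satisfy them for $y$ in an arbitrary finite set. On that set, $\mathcal B$ is compact and convex, and $g(y)^\alpha$ is concave in $g$. By the minimax theorem, it remains to show for every probability vector $\nu$ that

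$$\sum_y\nu_yG_b(y)\le\max_{g\in\mathcal B}\sum_y\nu_y\,g(y)^\alpha.$$

Let $g$ attain the maximum, and put $P(y)\propto\nu_yg(y)^\alpha$. The derivative from $g$ in the direction of $e^{-\ell_w(x,\cdot)}$ is at most zero, which is exactly (2). So we may take $Q_y$ as in (3). Because $Q_y\in V$, the number $\bar Q_y=\mathbb E_\pi Q_y(w)$ is the same for all $\pi$ with $\mathbb E_\pi\iota(w)=b$. Hence $G_b(y)\le g(y)^\alpha\bar Q_y$, and

$$\sum_y\nu_yG_b(y)\le\Big(\sum_y\nu_yg(y)^\alpha\Big)\,\mathbb E_P\bar Q_Y\le\sum_y\nu_yg(y)^\alpha.\qquad\square$$

To prove Theorem 1, fix a central pair and suppress $w$ and $y$ from the notation. Put

$$D=\mathbb E_PX,\qquad t=D-X,\qquad v=\mathbb E_Pt^2=\mathbb E_PX^2-D^2.$$

Then $\mathbb E_Pt=0$ and $|t|\le2M$. By Condition 2, $t$ is affine in $w$ for each $y$.

**Second Moments** For $u\le M$ we have $e^{-u}\ge1-u+u^2/(2+M)$. For $u\le0$ this follows from Taylor's theorem, and for $u\ge0$ from $e^{-u}\ge\frac{2-u}{2+u}=1-u+\frac{u^2}{2+u}$. Together with (2), it gives $\mathbb E_PX^2\le(2+M)D$. With $\alpha=1/(2M+4)$, this reads

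$$D\ge2\alpha(v+D^2).$$

Since $|\alpha X|\le1$ and $X^2\le2t^2+2D^2$, we obtain

$$e^{-\alpha X}\le1-\alpha X+\alpha^2X^2\le1+\alpha t-\alpha D+2\alpha^2(t^2+D^2)\le1+\alpha t+2\alpha^2(t^2-v).$$

The right-hand side is quadratic in $w$ and has mean $1$ under $P$. Lemma 3 now gives part (a).

**Higher Moments** Here $c,C>0$ depend only on $\alpha$ and $M$. Let $Z=\mathbb E_Pe^t$, so that $1\le Z\le e^{2M}$ and $Z-1\le Cv$. Inequality (2) says that $Z\le e^D$, and therefore

$$e^{-\alpha X}\le\Phi:=e^{\alpha t}Z^{-\alpha}.$$

The function $\alpha e^u+1-\alpha-e^{\alpha u}$ is positive except at $u=0$, where its second derivative is positive. It is therefore at least $cu^2$ on $[-4M,4M]$. Substituting $u=t-\ln Z$ and taking expectations gives $\mathbb E_P\Phi\le1-cv$.

This leaves room for an approximation. Apply the Weierstrass theorem to $(e^u-1-u)/u^2$ and $(z^{-\alpha}-1)/(z-1)$. For any $\delta>0$ we get polynomials with

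$$|p_1(u)-e^u|\le\delta u^2\ \text{ on }[-2M,2M],\qquad|p_2(z)-z^{-\alpha}|\le\delta|z-1|\ \text{ on }[\tfrac12,e^{2M}+1].$$

The number $\tilde Z=\mathbb E_Pp_1(t)$ is within $\delta v$ of $Z$. For small $\delta$ it follows that $|p_2(\tilde Z)-Z^{-\alpha}|\le C\delta v$, and hence that $\tilde\Phi=p_1(\alpha t)p_2(\tilde Z)$ satisfies $|\tilde\Phi-\Phi|\le C\delta(t^2+v)$. Then $Q=\tilde\Phi+C\delta(t^2+v)$ satisfies

$$Q\ge\Phi\qquad\text{and}\qquad\mathbb E_PQ\le1-cv+4C\delta v.$$

This gives (3) once $\delta\le c/(4C)$. As $Q$ is a polynomial in $w$ whose degree is bounded in terms of $\alpha$ and $M$, part (b) follows. $\square$

## 5 Logistic Loss

For logistic regression the second-moment lift can be written out. Apply Theorem 1(a) to the scalar $z=\langle w,x\rangle\in[-B,B]$ and compose with a linear map. This gives

$$\mathcal K=\{(\mu,\Sigma)\mid\Sigma\succeq\mu\mu^\top,\ \operatorname{tr}\Sigma\le B^2\}$$

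and, for $\alpha=1/(2B+4)$,

$$L_{\mu,\Sigma}(x,y)=-\frac1\alpha\ln\sup\big\{\mathbb E\,\sigma(yZ)^\alpha\ \big|\ |Z|\le B,\ \mathbb EZ=\langle\mu,x\rangle,\ \mathbb EZ^2=x^\top\Sigma x\big\}.$$

The two numbers $e^{-L_{\mu,\Sigma}(x,\pm1)}$ sum to at most one, and we predict by normalizing them.

The rest of this section proves Theorem 2. A lift stays exp-concave when $\alpha$ is decreased, so we may assume $\alpha\le1$.

**A Sandwich** All the lower bounds start from the following observation.

**Lemma 4.** *Take an $\alpha$-exp-concave lift, with (L3) weakened to $L_{\iota(w)}\le\ell_w+\epsilon$. Let $V$ be the span of $1,\iota_1,\dots,\iota_m$. For every $x$ and $q\in(0,1)$ there is $U\in V$ such that, for all $w$ and with $p=a_w(x)$,*

$$e^{-\alpha\epsilon}q^{1-\alpha}p^\alpha\le U(w)\le1-e^{-\alpha\epsilon}(1-q)^{1-\alpha}(1-p)^\alpha.\tag{4}$$

*Proof.* Let $G_\pm(b)=e^{-\alpha L_b(x,\pm1)}$. By (L2) and Hölder's inequality,

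$$q^{1-\alpha}G_+\le1-(1-q)^{1-\alpha}G_-\qquad\text{on }\mathcal K.$$

The left side is concave and the right side is convex. Both are finite on the same convex subset of $\mathbb R^m$, so an affine function lies between them [14, Theorem 31.1]. Compose it with $\iota$ and use the weakened (L3). $\square$

It helps to normalize (4). For given $q$, put $\Lambda(t)=\ln(1-q+qe^t)$ and

$$F^-(t)=\frac{e^{\alpha(t-\Lambda(t))}-1}{\alpha(1-q)},\qquad F^+(t)=\frac{1-e^{-\alpha\Lambda(t)}}{\alpha q}.$$

Both functions vanish at $0$ and are increasing, with

$$\ln(F^-)'(t)=\alpha t-(1+\alpha)\Lambda(t),\qquad\ln(F^+)'(t)=t-(1+\alpha)\Lambda(t).\tag{5}$$

For $\epsilon=0$, set $R=(U-q)/(\alpha q(1-q))\in V$ and $t=\langle w,x\rangle-\ln\frac q{1-q}$. Then (4) becomes

$$F^-(t)\le R(w)\le F^+(t).\tag{6}$$

Part (c) follows at once. For $\alpha=1$ and $\epsilon=0$, (4) forces $V$ to contain $\sigma(\gamma w_1)$ for every $\gamma\in(0,1]$. These functions are linearly independent: among finitely many, only the one with the largest $\gamma$ has a pole at $w_1=i\pi/\gamma$. So $m(1)=\infty$. For $\alpha<1$, finiteness is Theorem 1(b).

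Lemma 4 does not use the linearity of the model. For $q=1/2$ and $\epsilon=0$, it shows that $U-1/2$ has the sign of $p-1/2$. Now consider the model $\sigma(\sin(wx))$ with $w\in[0,1]$ and $x\in\mathbb R$. As $x$ varies, all sign patterns occur on any finite set of rationally independent weights. This model is mixable and satisfies Condition 1, but it has no finite lift for any $\alpha>0$.

**The Exact Values** The upper bounds in part (a) come from the original parameterization and from Theorem 1(a). For the lower bounds, first take $q=1/2$ and $x=\delta e_i$ in (6). Since $F^\pm(t)=t+O(t^2)$, we get $R(w)/\delta\to w_i$ as $\delta\to0$. A finite-dimensional space is closed under pointwise limits. So $V$ contains all affine functions, and $m\ge d$.

Now let $\alpha>e^{-B}$. Choose $w_0=-B'e_1$ with $\ln(1/\alpha)<B'<B$, and let $\mathcal C$ be the set of unit vectors $v$ with $v_1\ge1/2$. For $\Gamma=\operatorname{diag}(1,\gamma,\dots,\gamma)$ and $v\in\mathcal C$, put

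$$x_v=\frac{\Gamma v}{\|\Gamma v\|},\qquad q_v=\sigma(\langle w_0,x_v\rangle).$$

Fix $\gamma>0$ so small that $q_v/(1-q_v)<\alpha$ on all of $\mathcal C$. By (5) and compactness, $(F^-)''(0)=\alpha-(1+\alpha)q_v$ is then bounded below by a positive number.

Apply (6) to $(x_v,q_v)$, and substitute $w=w_0+\Gamma^{-1}u$, so that $t=\langle u,v\rangle/\|\Gamma v\|$. There are $c,C,\rho>0$, independent of $v$, such that $S_v=R-t$ satisfies

$$c\langle u,v\rangle^2\le S_v(u)\le C\langle u,v\rangle^2\qquad\text{for }\|u\|\le2\rho.$$

Let $V_0$ be the span of the $S_v$ on this ball. Its elements are $O(\|u\|^2)$, so none but zero is affine. Hence $m\ge d+\dim V_0$. Suppose, for a contradiction, that $\dim V_0<d(d+1)/2$.

Since the $S_v$ may be discontinuous, let $I_\delta$ denote piecewise multilinear interpolation on the grid $\delta\mathbb Z^d$, with $\delta\sqrt d\le\rho$. This operation is linear and preserves order. Split a symmetric matrix into its positive and negative parts, $A=A_+-A_-$, and associate with it the functional

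$$S\mapsto\sum_{i=1}^d\big(I_\delta S(A_+e_i)-I_\delta S(A_-e_i)\big)\qquad\text{on }V_0.$$

This functional is an odd, continuous function of $A$ on the sphere of Frobenius radius $\rho$. By the Borsuk–Ulam theorem it vanishes at some $A^\delta$. Let $A\ne0$ be a limit point of $A^\delta$ as $\delta\to0$. Evaluating at $S_v$ and passing to the limit gives $c\|A_\pm v\|^2\le C\|A_\mp v\|^2$. Thus

$$\mathcal C\cap\ker A_+=\mathcal C\cap\ker A_-.$$

The ranges of $A_+$ and $A_-$ are orthogonal, so the projection of $e_1$ on one of them has squared length at most $1/2$. The corresponding kernel contains a unit vector with $v_1\ge1/\sqrt2$, and hence both kernels do. Any subspace that contains such a vector is spanned by its intersection with $\mathcal C$. So the kernels are equal. The ranges are then both equal and orthogonal, which forces $A=0$. This contradiction proves part (a).

**The Exponential Lower Bound** I will show that, even with $\epsilon=1/4$,

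$$m+1\ge\Big(1+\frac{\alpha B}{100d}\Big)^{d-2}\qquad\text{if }d\ge5,\ \alpha\le1\text{ and }\alpha B\ge704.\tag{7}$$

Together with part (a), this gives the lower bound in part (b). The argument follows Razborov's method [15] of symmetrizing a matrix of small trace norm to obtain a polynomial of low degree. Daniely, Linial and Shalev-Shwartz [16] used symmetrization on the sphere in a similar way, for learning halfspaces.

Take $q=1/2$ in (4), and put $h_x=2U-1$. Then $|h_x|\le1$. If $\langle w,x\rangle\ge0.99$, then

$$h_x(w)\ge\alpha\big(\ln(2\sigma(0.99))-\tfrac14\big)\ge\alpha/8,$$

and likewise $h_x(w)\le-\alpha/8$ if $\langle w,x\rangle\le-0.99$.

Partition the unit sphere into finitely many cells of positive measure and diameter at most $1/(200B)$. Let $\bar u$ be a fixed representative of the cell of $u$, and put $h(u,x)=h_{\bar x}(B\bar u)$. Let $f(s)$ be the mean of $h(u,x)$ over uniformly random pairs of unit vectors with $\langle u,x\rangle=s$. Then

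$$|f|\le1\qquad\text{and}\qquad f(1/B)-f(-1/B)\ge\alpha/4.\tag{8}$$

Under the uniform distribution, the kernel $h$ has rank at most $m+1$ and Hilbert–Schmidt norm at most $1$. So its singular values sum to at most $\sqrt{m+1}$.

I use two facts about spherical harmonics [17, Chapter 2]. Averaging over $\{x\mid\langle u,x\rangle=s\}$ multiplies harmonics of degree $j$ by a polynomial $P_j(s)$ of degree $j$. Moreover,

$$P_j(s)=\mathbb E\big(s+i\sqrt{1-s^2}\,\xi\big)^j,$$

where $\xi$ is a coordinate of a uniformly random unit vector in $\mathbb R^{d-1}$. Expanding the singular functions of $h$ in harmonics and using Cauchy–Schwarz gives

$$f=\sum_jc_jP_j\qquad\text{with}\qquad\sum_j|c_j|\le\sqrt{m+1}.$$

Let $W=1-\xi^2$. The product of $W$ with an independent $\chi^2_{d-1}$ variable has the $\chi^2_{d-2}$ distribution. For $|s|\le1/2$, Jensen's inequality therefore gives

$$|P_j(s)|\le\mathbb E\big(1-\tfrac34W\big)^{j/2}\le\mathbb Ee^{-3jW/8}\le\Big(1+\frac{3j}{4(d-1)}\Big)^{-(d-2)/2}=:\lambda_j.$$

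Differentiating under the expectation and using $1-\frac34W\ge\frac14$ gives $|P_j'(s)|\le3j\lambda_j$ on the same interval. The function $j\lambda_j$ decreases for $j\ge\frac{8(d-1)}{3(d-4)}$, and in particular for $j\ge11$.

Put $J=\lfloor\alpha B/64\rfloor\ge11$, and suppose that $\sqrt{m+1}\,\lambda_J\le1$. On $[-\frac12,\frac12]$, the terms of $f$ with $j>J$ then sum to a function bounded by $1$, with derivative bounded by $3J$. The other terms form a polynomial of degree at most $J$ that is bounded by $2$ there. By Bernstein's inequality, its derivative is bounded by $2J/\sqrt{1/4-s^2}<5J$ for $|s|\le1/4$. Hence

$$f(1/B)-f(-1/B)<16J/B\le\alpha/4,$$

contrary to (8). So $m+1>\lambda_J^{-2}$, and (7) follows from $3J/4\ge\alpha B/100$.

**The Matching Upper Bound** We need a function that fits in the sandwich with some room to spare and is easy to approximate. Let $\alpha\le2^{-10}$ and $\beta=8\alpha$, and rescale to $f^\pm(\tau)=\beta F^\pm(\tau/\beta)$.

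**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For every $q\in(0,1/2]$ there is an entire function $H$ with $H(0)=0$, $H'(0)=1$ and $|H(\zeta)|\le2e^{\pi|\zeta|}$, such that for all real $\tau$,*

$$f^-(\tau)+c_0\min(\tau^2,1)\le H(\tau)\le f^+(\tau)-c_0\min(\tau^2,1).$$

*Proof.* Let $E_\gamma(t)=(e^{\gamma t}-1)/\gamma$, which is nondecreasing in both $t$ and $\gamma$. Put $r=\ln\frac{1-q}q$ and $\theta=\beta(2r+2)$. I first show that

$$f^-(\tau)\le E_{1/8}(\min(\tau,\theta)),\tag{9}$$

$$f^+(\tau)\ge E_{32}(\min(\tau,\theta-2\beta)),\tag{10}$$

$$f^+(\tau)\ge\tau+\tau^2/3\quad\text{for }0\le\tau\le2.\tag{11}$$

For (9), write $F^-(t)=E_{\alpha(1-q)}(u)$ with $u=(t-\Lambda(t))/(1-q)$. From $\Lambda(t)\ge qt$ we get $u\le t$, and from $\Lambda(t)\ge t+\ln q$ we get $u\le2r+2$.

For (10), note that $\Lambda(t)\ge qt\ge t/2$ for $t\le0$. On $[0,2r]$ we have $\Lambda(t)\le t/2$, by convexity and equality at the endpoints. By (5), $\ln(F^+)'(t)$ is at most $t/4$ in the first range and at least $t/4$ in the second. So $F^+(t)\ge E_{1/4}(\min(t,2r))$. Rescale and use $1/(4\beta)\ge32$.

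For (11), write $F^+(t)=\varphi(q(e^t-1))/q$ with $\varphi(z)=(1-(1+z)^{-\alpha})/\alpha$. As $\varphi$ is concave and $\varphi(0)=0$, the worst case is $q=1/2$. There, for $t\ge0$,

$$F^+(t)\ge2\Lambda(t)-\alpha\Lambda(t)^2\ge t+2\ln\cosh(t/2)-\alpha t^2\ge t+\frac{t^2}{4+t}-\alpha t^2.$$

The last step integrates $\tanh(t/2)\ge1-16/(4+t)^2$. Rescaling gives $f^+(\tau)\ge\tau+\tau^2\big(\frac1{4\beta+\tau}-\frac18\big)$, which implies (11).

Now define

$$\omega(v)=\int_0^v\Big(\frac{\sin(\pi u/2)}{\pi u/2}\Big)^2\mathrm du,\qquad H(\tau)=\big(1+\omega(\tau/n)\big)^n-1,\qquad n=\max(2,\lceil8\theta\rceil).$$

For complex $\zeta$ we have $|\omega(\zeta)|\le e^{\pi|\zeta|}-1$, which gives the growth bound. On the real line $\omega$ is odd and increasing, with $|\omega(v)|\le\min(|v|,1)$ and $1-v^2\le\omega'(v)\le1$. So $H$ is increasing, with values in $[-1,2^n-1]$.

For $0<|v|\le1/8$, these bounds give $\ln(1+\omega(v))/v\in[0.9,1.1]$ and $|\ln\omega'(v)|\le0.13|v|$. Hence $\ln H'(\tau)$ lies between $\tau/4$ and $2\tau$ for $|\tau|\le n/8$, and

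$$E_{1/4}\le H\le E_2\qquad\text{on }[-n/8,n/8].$$

Write $\prec$ for an inequality whose gap is at least an absolute constant times $\min(\tau^2,1)$. For fixed $\gamma<\gamma'$ we have $E_\gamma\prec E_{\gamma'}$, because the difference grows with $|\tau|$ and is of order $\tau^2$ near zero. There are five cases.

- *Lower bound, $\tau\ge0$.* With $u=\min(\tau,n/8)$, we have $f^-(\tau)\le E_{1/8}(u)\prec E_{1/4}(u)\le H(\tau)$.
- *Lower bound, $\tau\le0$.* With $u=\max(\tau,-2)$, we have $f^-(\tau)\le u+u^2/16\prec u+u^2/4\le H(\tau)$. The last step uses $(1+\tau/n)^n\ge(1+\tau/2)^2$ on $[-2,0]$, and $H\ge-1$ to the left of it.
- *Upper bound, $\tau\le0$.* On $[-1/4,0]$, we have $H\le E_2\prec E_{32}\le f^+$. Further left, $H\le E_2(-1/4)<-1/8$, while $f^+\ge-1/32$.
- *Upper bound, $\tau\ge0$ and $n=2$.* With $u=\min(\tau,2)$, we have $H(\tau)\le u+u^2/4\prec u+u^2/3\le f^+(\tau)$.
- *Upper bound, $\tau\ge0$ and $n\ge3$.* Here $\theta-2\beta\ge\frac{n-1}8-\frac1{64}\ge\frac n{16}$. On $[0,n/16]$, we have $H\le E_2\prec E_{32}\le f^+$. Further right, $f^+\ge(e^{2n}-1)/32\ge2^n\ge H+1$. $\square$

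It remains to apply Lemma 3. Fix $x$ and a central pair $(P,g)$. If $P$ is a point mass, $Q=1$ will do. Otherwise let $q=P(+1)$. By swapping the labels and the sign of $x$, we may assume $q\le1/2$. Put

$$t=X_w(-1)-X_w(+1)=\langle w,x\rangle-z_0,\qquad z_0=\ln\frac{g(+1)}{g(-1)}\in[-B,B].$$

Then (2) says that $e^{-X_w(-1)}\le e^{-\Lambda(t)}$, or equivalently $e^{-X_w(+1)}\le e^{t-\Lambda(t)}$. So any $R\in V$ that satisfies (6) for this $t$ gives (3), with

$$Q_{+1}=1+\alpha(1-q)R,\qquad Q_{-1}=1-\alpha qR.$$

Let $\kappa=1+\beta B$, $s=\langle w,x\rangle/B$ and $\tau=\beta t$, and write $H(\tau)=\tau+\tau^2N(s)$. The function $N$ is entire. Since $|s|\le2$ implies $|\tau|\le3\kappa$, the maximum principle gives $|N|\le e^{11\kappa}$ on that disc. Its Taylor coefficients therefore satisfy $|N_j|\le e^{11\kappa}2^{-j}$.

On $\mathcal W$ we have $|\tau|\le2\kappa$. By Lemma 5, the function $R=(\tau+\tau^2\tilde N)/\beta$ satisfies (6) whenever $|\tilde N-N|\le c_0/(4\kappa^2)$ on $\mathcal W$. Truncating the Taylor series at a degree $k=O(\kappa)$ uses at most half of this tolerance.

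If $\kappa\ge d$, let $V$ be the polynomials of degree at most $k+2$. Then

$$\ln\dim V=\ln\binom{d+k+2}d=O\big(d\ln(1+\alpha B/d)\big).$$

If $\kappa<d$, we spend the other half of the tolerance on approximating each $s^j$, for $j\le k$, to within $\delta=c_0e^{-11\kappa}/(16\kappa^2)$. Take a $\delta/(4k)$-net of the unit ball with at most $(12k/\delta)^d$ points, and round $w/B$ and $x$ to net points $\bar u$ and $\bar x$. By the Johnson–Lindenstrauss lemma [18], the inner products of $n$ vectors of norm at most one are preserved up to $\delta/2$ by some linear map $\Pi$ into dimension $O(\delta^{-2}\ln n)$. Apply this to the tensor powers of order at most $k$ of the net points. The dimension is $d\,e^{O(\kappa)}$, and

$$\big|s^j-\langle\Pi\bar u^{\otimes j},\Pi\bar x^{\otimes j}\rangle\big|\le\delta.$$

Let $V$ be spanned by the polynomials of degree at most two in $w$, and by their products with the coordinates of $\Pi\bar u^{\otimes j}$ for $j\le k$. Then $V$ contains a suitable $R$, and $\dim V\le d^3e^{O(\kappa)}$. Since $\alpha B\le d$ in this case, we have $\kappa=O\big(1+d\ln(1+\alpha B/d)\big)$.

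In both cases $V$ does not depend on $x$, $P$ or $g$. This completes the proof of Theorem 2. $\square$

## 6 Discussion

Under Conditions 1 and 2, exp-concavity and mixability are connected by a hierarchy. Exp-concavity computes the prediction in (1) from the mean of $\pi$, higher levels use more moments, and their constants converge to the mixability constant. For logistic regression, the second level already removes the exponential dependence on $B$. So the improper learning that [7] shows to be essential can be carried out as proper learning with one fixed exp-concave loss.

The resulting regret bound, $O(d^2(B+1)\ln T)$, is weaker than the bounds of [7, 9]. What the lift adds is that results about exp-concave losses can be applied without a new analysis of the logistic loss. Theorem 2 also shows where this approach ends. For $d\ge5$, (7) and Bernoulli's inequality give $m(\alpha)/\alpha\ge B/704$ for every $\alpha$. So no lift makes the standard bound $\frac m\alpha\ln T$ logarithmic in $B$, as the bound from mixability is.

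I have not determined the order of $\ln m(\alpha)$ for $2^{-10}<\alpha<1$, or beyond part (a) for $d\le4$. Nor do these results decide the question of [3] for exact reparameterizations with infinitely many parameters.

### 6.1 Afterthought

With third moments, an exponential gain is possible even with equality in (L2) and (L3). Let $B\ge5$, and let $\psi(z)=2B^2z-z^3/3$, which is increasing on $[-B,B]$. The number $\mathbb E_\pi\psi(\langle w,x\rangle)$ is linear in the moments of $\pi$ of degree at most three. Predict with

$$\sigma\big(\psi^{-1}(\mathbb E_\pi\psi(\langle w,x\rangle))\big).$$

Since $\psi$ is odd, the log loss of this prediction is $\alpha$-exp-concave in the moments if $(\sigma\circ\psi^{-1})^\alpha$ is concave. That is the case when

$$\alpha\sigma(-z)-\sigma(z)\le\frac{-2z}{2B^2-z^2}\qquad\text{for }|z|\le B.$$

This holds with $\alpha=1/B^2$. For $z\le-1$ the right side is at least $\alpha$. For $-1\le z\le0$ the left side is negative. For $z\ge0$ the left side is at most $-0.48$ and the right side is at least $-0.4$.
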